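# Extremes of reflected Gaussian processes at finite levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a continuous centered Gaussian process with stationary increments and variance function $\sigma^2$. Let $Q_{\delta,X}$ be its stationary reflection at service rate $c$, on a grid of mesh $\delta>0$ or in continuous time ($\delta=0$). We give an explicit upper bound for $\mathbb P(Q_{\delta,X}(0)>u)$ that needs no regularity of $\sigma$.

Suppose in addition that, at large times, $\sigma$ has growth exponents strictly between $0$ and $1$ and $(\sigma^2)''\ge -K\sigma^2/t^2$. Then the bound is asymptotically exact as $u\to\infty$, and the probability equals a single integral of Pickands constants, up to a relative error that is a negative power of $u/\sigma(u/c)$. The error is uniform in $X$, $c$ and $\delta\le u/c$ when the two conditions hold, with fixed constants, above an explicit time scale. Regular variation is not assumed. In particular, we obtain exact asymptotics for every input with positively correlated increments and $\limsup_{t\to\infty}\sigma(2t)/\sigma(t)<2$.

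If also $(\sigma^2)''\le K\sigma^2/t^2$, the formula extends to suprema of $Q_{\delta,X}$ over long windows, and the Piterbarg property holds exactly when $\sigma^2(t)/t\to\infty$. The main tool is a two-sided Pickands lemma with explicit constants for arbitrary bounded Gaussian fields of unit variance.

## 1. Introduction

Let $X(t)$, $t\in\mathbb R$, be a centered Gaussian process with continuous paths and stationary increments, with $X(0)=0$ and $\sigma^2(t)=\operatorname{Var}X(t)>0$ for $t>0$. Put $G_\delta=\{0,\delta,2\delta,\dots\}$ for $\delta>0$ and $G_0=[0,\infty)$. For $c>0$, the stationary reflected process
$$Q_{\delta,X}(t)=\sup_{t\le s\in G_\delta}\big(X(s)-X(t)-c(s-t)\big),\qquad t\in G_\delta,$$
models a buffer with Gaussian input. Its tail $\mathbb P(Q_{\delta,X}(0)>u)$ is both an overflow probability and a ruin probability.

In continuous time, the exact asymptotics of this tail as $u\to\infty$ are known for fractional Brownian motion [15], for two classes of integrated processes [7, 16], and for smooth regularly varying $\sigma^2$ [13]. The many-sources limit is treated in [11]. Suprema over time windows were studied in [21, 10]. There one meets the *Piterbarg property* [2]: the supremum over a window has asymptotically the same tail as a single value.

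Dębicki and Jasnovidov [9] developed the corresponding theory on a fixed grid. They found three different formulas, according to whether $\varphi=\lim_{t\to\infty}\sigma^2(t)/t$ is zero, finite and positive, or infinite.

These results are limit theorems without error bounds. They do not say which formula applies to a given input, grid and buffer, and the large-buffer results require regular variation. At finite levels one usually relies on the approximation $e^{-m^2(u)/2}$, where $m(u)=\inf_{t>0}(u+ct)/\sigma(t)$ [1, 6], or on bounds from Slepian's inequality [12, 3]. Both miss the prefactor. For fractional Brownian motion with index $H>1/2$ they are too large by a factor of order $m(u)^{2-1/H}$.

We show that the exact theory, Pickands constants included, can be stated as inequalities at finite levels.

1. Theorem 3.1 bounds $\mathbb P(Q_{\delta,X}(0)>u)$ from above for every input and every grid, provided an explicit sum is below $1$. The bound has no unspecified constants.

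2. Under a growth condition **A** and a lower bound **B** on $(\sigma^2)''$, Theorem 3.2 shows that this bound is asymptotically exact. It also proves
$$\mathbb P(Q_{\delta,X}(0)>u)\approx\int_{(0,\infty)}\mathcal H^\delta_{(u+ct)/\sigma^2(t)}\,\Psi\Big(\frac{u+ct}{\sigma(t)}\Big)\,\lambda_\delta(dt)\tag{1.1}$$
with a uniform bound on the relative error. Here $\mathcal H^\delta_\theta$ is a Pickands constant, $\Psi$ is the normal tail, and $\lambda_\delta$ is the uniform measure on $G_\delta$. The one formula serves all three cases of [9], and $\varphi$ need not exist.

3. With a two-sided bound on $(\sigma^2)''$, the same theorem treats suprema over arbitrary subsets of long windows. This yields a necessary and sufficient condition for the Piterbarg property within that class.

The integral in (1.1) cannot in general be replaced by the classical expressions. Section 4.3 gives a positively correlated input with $\varphi\in(0,\infty)$ for which $\mathbb P(Q_{\delta,X}(0)>u)\,e^{m^2(u)/2}$ is unbounded. Under the assumptions of [9, 13] this quantity converges.

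The proofs keep the block structure of Pickands' method [20]. The limit in his local lemma is replaced by Theorem 2.1, which compares the tail of a Gaussian supremum with its Laplace transform. The closest precursor we know is the asymptotic relation between these two quantities due to Lifshits [18]. A uniform local lemma without a rate is in [8]. The normalized Laplace transform is the Wills functional, which Vitale [22] used for Gaussian tail bounds. We also use Ehrhard's inequality [14], a monotonicity of the density of a Gaussian maximum [5], and the comparison principle for the Wills functional [7, 19].

*Outline of the paper.* Section 2 contains the assumptions and the local lemma. Section 3 states the main results, Section 4 gives examples, and Section 5 contains the proofs.

## 2. Notation and preliminary results

We write $\Phi=1-\Psi$, $[a,b]_\delta=[a,b]\cap G_\delta$, and $\|\cdot\|$ for the $L^2$ norm. The measure $\lambda_0$ is Lebesgue measure. For $\delta>0$, $\lambda_\delta$ puts mass $\delta$ at each grid point. Given $u,c>0$, set
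$$m_t=\frac{u+ct}{\sigma(t)},\qquad \theta_t=\frac{u+ct}{\sigma^2(t)},\qquad m(u)=\inf_{t>0}m_t .$$

The following conditions involve constants $K\ge1$, $\alpha\in(0,1/2]$ and $t_0\ge0$. Derivatives are taken in the sense of distributions.

**A:** $\sigma(s)\le K\sigma(t)\max\{(s/t)^\alpha,(s/t)^{1-\alpha}\}$ for all positive $t\ge t_0$ and all $s\in G_\delta\cup[t_0,\infty)$.

**B:** $(\sigma^2)''(t)\ge-K\sigma^2(t)/t^2$ on $(t_0,\infty)$.

**B⁺:** $|(\sigma^2)''(t)|\le K\sigma^2(t)/t^2$ on $(t_0,\infty)$.

Condition **B** always holds when the increments of $X$ are positively correlated, that is, when $\sigma^2$ is convex.

In [9], $\delta>0$ and $\sigma^2$ is regularly varying with index in $(0,2)$, with ultimately monotone first and second derivatives. These assumptions imply **A** by Potter's bounds. The monotone density theorem gives $(\sigma^2)'=O(\sigma^2/t)$, and monotonicity of $(\sigma^2)''$ then gives **B⁺**. The further restriction made in [9] at index $1$ is not needed here.

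For $\theta>0$ and bounded $M\subset\mathbb R$ define
$$\mathcal H_\theta(M)=\mathbb E\sup_{t\in M}e^{\theta X(t)-\theta^2\sigma^2(t)/2},\qquad \mathcal H_\theta^\delta=\lim_{T\to\infty}\frac{\mathcal H_\theta([0,T]_\delta)}{T}.$$
These are the Pickands constants of the process $\theta X/\sqrt2$. By Lemma 5.1 below, $\mathcal H_\theta(M)$ is translation invariant and nondecreasing in $\theta$. The limit exists by subadditivity. Suprema of nonnegative quantities over the empty set are $0$.

The next theorem assumes nothing about the index set or the correlation structure.

**Theorem 2.1.** *Let $Y$ be a separable, a.s. bounded, centered Gaussian field with unit variance, and put $W(x)=\mathbb E\exp(x\sup Y-x^2/2)$. For every $x>0$,*
$$\mathbb P(\sup Y>x)\ \ge\ W(x)\Psi(x)\Big(1-\sqrt{\tfrac\pi2}\,\frac{\ln W(x)}{x}\Big).\tag{2.1}$$
*If $2\ln W(x)<x^2$, then*
$$\mathbb P(\sup Y>x)\ \le\ \Psi\Big(\sqrt{x^2-2\ln W(x)}\Big)\ \le\ W(x)\Psi(x)\Big(1-\frac{2\ln W(x)}{x^2}\Big)^{-1/2}.\tag{2.2}$$

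For positively correlated inputs, the constants on finite intervals differ from their linear approximation by at most $2$. See [4] for the truncation error in the fractional Brownian case.

**Proposition 2.2.** *If $\sigma^2$ is convex, then for all $\theta>0$, $\delta\ge0$ and $T\ge0$,*
$$\mathcal H_\theta([0,T]_\delta)\le 2+T\,\mathcal H^\delta_\theta .$$

## 3. Main results

We begin with the upper bound. For $b>0$ let
$$\Sigma_b=\sum_{\Delta}\ \inf_{\theta>0}\Big\{\mathcal H_\theta(\Delta)\,\sup_{t\in\Delta}e^{\theta^2\sigma^2(t)/2-\theta(u+ct)}\Big\},$$
where $\Delta$ runs over the nonempty blocks $G_\delta\cap[jb,(j+1)b)$, $j=0,1,\dots$

**Theorem 3.1.** *For every $X$ as in Section 1, every $\delta\ge0$ and all $u,c,b>0$ such that $\Sigma_b<1$,*
$$\mathbb P(Q_{\delta,X}(0)>u)\le\Psi\Big(\sqrt{2\ln(1/\Sigma_b)}\Big).\tag{3.1}$$

The union and Chernoff bounds give only $\Sigma_b$. Inequality (3.1) gains a factor of at least $\sqrt{4\pi\ln(1/\Sigma_b)}$. Under the assumptions of the next theorem, this is asymptotically all that those bounds lose.

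For bounded $\mathcal T\subset G_\delta$ put
$$S(\mathcal T)=\int_{(0,\infty)}\mathcal H_{\theta_t}(\mathcal T)\,\mathcal H^\delta_{\theta_t}\,\Psi(m_t)\,\lambda_\delta(dt).$$
Thus $S(\{0\})$ is the right side of (1.1). Further, let
$$\tau=\frac uc,\qquad \nu=\frac{u}{\sigma(\tau)},\qquad \varepsilon=\nu^{-\alpha/2}\sqrt{\ln\nu}.$$

**Theorem 3.2.** *There is a constant $C$, depending only on $K$ and $\alpha$, with the following property. Suppose that **A** and **B** hold and that*
$$\nu\ge C,\qquad 0\le\delta\le\tau,\qquad t_0\le\tau\nu^{-1-\alpha}.\tag{3.2}$$

*(i) We have*
$$\Big|\frac{\mathbb P(Q_{\delta,X}(0)>u)}{S(\{0\})}-1\Big|\le C\varepsilon .$$

*(ii) If **B⁺** holds, then for every nonempty $\mathcal T\subset[0,\tau\exp(\nu^{\alpha^2})]_\delta$,*
$$\Big|\frac{\mathbb P(\sup_{t\in\mathcal T}Q_{\delta,X}(t)>u)}{S(\mathcal T)}-1\Big|\le C\varepsilon .$$

*(iii) For $b=\tau\lfloor\nu^{\alpha/2}\rfloor\nu^{-1-\alpha}$ we have $\Sigma_b<1$, and the right side of (3.1) is at most $1+C\varepsilon$ times the left side.*

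*Parts (i) and (ii) remain true if the integral defining $S$ is restricted to $[\tau/C,C\tau]$.*

Subject to (3.2), the input, service rate, level, mesh and set $\mathcal T$ may all vary together. We have not computed $C$, and we do not claim that the rate is optimal.

**Corollary 3.3.** *Fix $X$, $c>0$ and $\delta\ge0$, and let $u\to\infty$.*

*(i) Under **A** and **B**,*
$$\mathbb P(Q_{\delta,X}(0)>u)=S(\{0\})\big(1+O(u^{-\alpha^2/2}\sqrt{\ln u})\big).$$
*This applies, with some $\alpha>0$, whenever $\sigma^2$ is convex and $\limsup_{t\to\infty}\sigma(2t)/\sigma(t)<2$.*

*(ii) Assume **A** and **B⁺**, and fix $T>0$ with $[0,T]_\delta\ne\{0\}$. Then*
$$\mathbb P\Big(\sup_{t\in[0,T]_\delta}Q_{\delta,X}(t)>u\Big)\sim\mathbb P(Q_{\delta,X}(0)>u)$$
*if and only if $\sigma^2(t)/t\to\infty$ as $t\to\infty$.*

**Remark 3.4.** On $[\tau/C,C\tau]$ the parameter $\theta_t$ is comparable to $u/\sigma^2(u/c)$. The cases $\varphi=0$, $\varphi\in(0,\infty)$ and $\varphi=\infty$ of [9] therefore correspond to large, intermediate and small arguments of the one function $\theta\mapsto\mathcal H_\theta^\delta$.

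## 4. Examples

### 4.1. Fractional Brownian motion

Let $X$ be a finite weighted sum of independent fractional Brownian motions with indices in $[\alpha,1-\alpha]$. Then **A** and **B⁺** hold with $K=2$ and $t_0=0$. So Theorem 3.2 applies, uniformly in the weights and in $\delta\le u/c$, as soon as $\nu$ is large. This includes the large-buffer limit and the many-sources limit, in which $(X,u,c)$ is replaced by $(\sqrt nX,nu,nc)$.

For a single $B_H$ the upper bound has a version in closed form. Let $\mathcal H_{B_H}$ be the classical Pickands constant, so that $\mathcal H^0_\theta=\mathcal H_{B_H}(\theta/\sqrt2)^{1/H}$.

**Corollary 4.1.** *Let $H\in[1/2,1)$, $m=m(u)$, $g(z)=(1-H)e^{-Hz}+He^{(1-H)z}$ and*
$$W=2+\mathcal H_{B_H}\Big(\frac m{\sqrt2}\Big)^{1/H}\int_{\mathbb R}e^{-m^2(g(z)-1)}\,dz .$$
*If $2\ln W<m^2$, then $\mathbb P(Q_{0,B_H}(0)>u)\le\Psi\big(\sqrt{m^2-2\ln W}\big)$.*

By Laplace's method, as $m\to\infty$ this bound is equivalent to
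$$\mathcal H_{B_H}\,2^{-1/(2H)}\sqrt{\frac{2\pi}{H(1-H)}}\;m^{1/H-1}\Psi(m),$$
which is the exact asymptotics of [15].

### 4.2. Gaussian integrated processes

Let $X(t)=\int_0^t\zeta(s)\,ds$, where $\zeta$ is a centered stationary Gaussian process with continuous covariance $R$. Then $(\sigma^2)''=2R$.

Suppose that $\int_0^\infty R(t)\,dt$ converges to a positive number. Then $\sigma^2(t)/t$ has a finite positive limit, and **A** holds with $\alpha=1/2$. Corollary 3.3(i) applies if $tR(t)$ is bounded below, and Theorem 3.2(ii) applies for large $u$ if $tR(t)$ is bounded. This dispenses with the condition $\int_0^\infty t^2|R(t)|\,dt<\infty$ of [7] and with the monotonicity required in [9, 13].

In the long-range case it suffices for Corollary 3.3(i) that $R\ge0$ and $\limsup\sigma(2t)/\sigma(t)<2$.

### 4.3. Irregular variance functions

*An unbounded prefactor under short memory.* Let $I_k=[2^k,2^k(1+\frac1{3k^2})]$ for $k\ge1$. Define a $C^1$ function $\sigma^2$ as follows: $\sigma^2(t)=t$ on $[0,2]$, $\sigma$ is affine on each $I_k$, and $\sigma^2$ is affine between these intervals. Then $\sigma^2$ is convex and $\sigma$ is concave.

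Across $I_k$ the derivative $(\sigma^2)'$ grows by a factor of at most $1+\frac1{3k^2}$. It therefore increases from $1$ to a limit $\varphi<2$. The even measure $\frac12(\sigma^2(|t|))''$ consists of a unit atom at $0$ and a nonnegative part of mass $\varphi-1<1$. Its Fourier transform is positive, so $\sigma^2$ is the variance function of a process $X$ with stationary increments. Corollary 3.3(i) applies to $X$.

Choose $u_k$ so that $u_k+ct$ is proportional to $\sigma(t)$ on $I_k$. Then $u_k/c=\sigma/\sigma'-t\sim2^k$. By concavity, $m_t=m(u_k)\asymp\sqrt{u_k}$ throughout $I_k$. Also $\theta_t\ge c/2$, and $\mathcal H^\delta_{c/2}>0$ by Lemma 5.1(ii) and (5.1) applied to a sparse subgrid. Integrating over $I_k$ alone gives, for every fixed $\delta\ge0$ and some $\kappa>0$,
$$\mathbb P(Q_{\delta,X}(0)>u_k)\ge\kappa\,\frac{\sqrt{u_k}}{\ln^2u_k}\,e^{-m^2(u_k)/2}\qquad\text{for large }k.$$

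*An input for which $\varphi$ does not exist.* Let
$$\sigma^2(t)=\sum_{k\ge0}a_k\big(1-e^{-t^2/4^k}\big),\qquad a_0=1,\quad \tfrac32\le a_{k+1}/a_k\le3 .$$
Then $\sigma^2(t)\asymp a_k$ on $[2^k,2^{k+1}]$. Condition **A** holds with $\alpha=1/5$, and **B⁺** follows by termwise differentiation.

Choose the $a_k$ so that $a_k/2^k$ has lower limit $0$ and upper limit $\infty$. For $\delta>0$, Theorem 3.2 and Remark 3.4 show that the ratio of the two probabilities in Corollary 3.3(ii) has lower limit $1$ and upper limit $1+\lfloor T/\delta\rfloor$. This one queue moves between the extreme regimes of [9] infinitely often.

## 5. Proofs

For a separable centered Gaussian field $V$ on a set $A$, write
$$M_A=\sup_{p\in A}e^{V_p-\operatorname{Var}V_p/2},\qquad \mathcal W(V;A)=\mathbb EM_A .$$
We use Bonferroni's inequality in the form
$$\max_i y_i\ge\sum_iy_i-\sum_{i<j}\min(y_i,y_j),\qquad y_i\ge0.\tag{5.1}$$
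All lemmas are proved in Section 5.5.

**Lemma 5.1.** *(i) If $\|V_p-V_q\|\le\|V'_p-V'_q\|$ for all $p,q\in A$, then $\mathcal W(V;A)\le\mathcal W(V';A)$.*

*(ii) If $\|V_p-V_q\|\ge d$ for all $p\in A$ and $q\in A'$, then*
$$\mathbb E\min(M_A,M_{A'})\le e^{-d^2/8}\,\mathcal W(V;A)\,\mathcal W(V;A').$$

*(iii) Let $A$ lie in a unit cube of $\mathbb R^n$, $n\le2$. If $\|V_p-V_q\|\le R|p-q|^\alpha$ on $A$ with $R\ge1$, then $\mathcal W(V;A)\le C_\alpha R^{n/\alpha}$.*

**Lemma 5.2.** *Let $Z$ be the supremum of a countable jointly Gaussian family, not necessarily centered. If $\mathbb Ee^Z\le\Sigma<1$, then $\mathbb P(Z>0)\le\Psi\big(\sqrt{2\ln(1/\Sigma)}\big)$.*

### 5.1. Proofs of Theorem 2.1 and Proposition 2.2

**Proof of Theorem 2.1.** Lemma 5.2 with $Z=x\sup Y-x^2$ gives the first inequality in (2.2). The second holds because $y\Psi(y)e^{y^2/2}$ is increasing.

For (2.1), by monotone approximation we may assume that $Y=(Y_1,\dots,Y_n)$, with correlations $r_{ij}<1$ for $i\ne j$. As in [5], $\max Y$ has density $\Phi'(y)G(y)$, where
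$$G(y)=\sum_i\mathbb P\big(Y_j-r_{ij}Y_i\le(1-r_{ij})y\ \text{ for all }j\ne i\big).$$
The function $G$ is bounded and nondecreasing. Hence $\mathbb P(\max Y>x)\ge G(x)\Psi(x)$. Moreover,
$$W(x)=\int\Phi'(y-x)G(y)\,dy,\qquad W'(x)=\int\Phi'(y-x)\,dG(y).$$
Since $\Psi\le\sqrt{\pi/2}\,\Phi'$ on $[0,\infty)$,
$$W(x)-G(x)\le\int_{(x,\infty)}\Psi(y-x)\,dG(y)\le\sqrt{\pi/2}\;W'(x).$$

Now $\max Y$ is a $1$-Lipschitz function of a standard Gaussian vector. Herbst's argument [17, Section 5.1] gives $\frac d{dx}\big(x^{-1}\ln\mathbb Ee^{x\max Y}\big)\le\frac12$. In other words,
$$x\mapsto x^{-1}\ln W(x)\quad\text{is nonincreasing.}\tag{5.2}$$
So $W'(x)\le W(x)\ln W(x)/x$, and (2.1) follows. Property (5.2) also passes to general $Y$ by approximation. ∎

**Proof of Proposition 2.2.** We may assume $0<T\in G_\delta$. Let $h(T)=\mathcal H_\theta([0,T]_\delta)=\mathbb EM$, where $M$ is the supremum in the definition, and let $M'$ be an independent copy of $M$.

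Convexity gives $\sigma^2(s+t)\ge\sigma^2(s)+\sigma^2(t)$. Hence $\operatorname{Cov}(X(s),X(t))\ge\sigma^2(s)$ for $0\le s\le t$. Slepian's comparison with Brownian motion at time $\sigma^2(t)$ yields $\mathbb P(M>y)\le1/y$. Therefore
$$\mathbb E\min(M,M')\le1+\int_1^\infty y^{-2}\,dy=2 .$$

The same superadditivity shows that the increments of $X$ dominate those of the process made of independent copies of $X$ on the two half-lines. By Lemma 5.1(i),
$$h(2T)\ge\mathbb E\max(M,M')\ge2h(T)-2 .$$
Thus $(h(T)-2)/T\le(h(2^jT)-2)/(2^jT)$ for all $j$, and the right side tends to $\mathcal H_\theta^\delta$. ∎

### 5.2. Proof of Theorem 3.1

Choose $\theta_\Delta>0$ for each block and set
$$Z=\sup_\Delta\sup_{t\in\Delta}\theta_\Delta\big(X(t)-u-ct\big).$$
Then $\{Z>0\}=\{Q_{\delta,X}(0)>u\}$, and
$$\mathbb Ee^Z\le\sum_\Delta\mathcal H_{\theta_\Delta}(\Delta)\sup_{t\in\Delta}e^{\theta_\Delta^2\sigma^2(t)/2-\theta_\Delta(u+ct)}.$$
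The sum can be made arbitrarily close to $\Sigma_b$. Apply Lemma 5.2. ∎

### 5.3. Proof of Theorem 3.2

Replace $X(t)$ by $X(\tau t)/\sigma(\tau)$, and divide $\delta$, $t_0$, $b$ and $\mathcal T$ by $\tau$. This reduces the problem to
$$u=c=\nu,\qquad\sigma(1)=1,\qquad\delta\le1 .$$
From now on $C$ and all implied constants depend only on $K$ and $\alpha$, and $\nu$ is large in terms of these. We write $y\approx y'$ for $y=(1+O(\varepsilon))y'$. Put
$$v=\sigma^2,\qquad\rho=\nu^{-1-\alpha},\qquad k=\lfloor\nu^{\alpha/2}\rfloor,\qquad b=k\rho .$$
Blocks will have length $b$, and gaps between blocks will have length $\rho\ge t_0$.

Condition **A** gives
$$\sigma(t)\le K\max(t^\alpha,t^{1-\alpha})\ \ \text{ on }G_\delta\cup[\rho,\infty),\qquad \sigma(t)\ge K^{-1}\min(t^\alpha,t^{1-\alpha})\ \ \text{ on }[\rho,\infty).\tag{5.3}$$
In particular,
$$\nu\sigma(t)\ge K^{-1}\nu^{\alpha^2}l^\alpha\qquad\text{for }t\ge l\rho,\ l\ge1.\tag{5.4}$$
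By (5.3) and Lemma 5.1(iii), for $F\subset G_\delta$ of diameter at most $1$,
$$\mathcal H_\theta(F)\le C(1+\theta)^{1/\alpha},\qquad\mathcal H^\delta_\theta\le C(1+\theta)^{1/\alpha}.\tag{5.5}$$

On $G_\delta\cup[\rho,\infty)$ we also have $m_t\ge K^{-1}\nu\max\{(1+t)^\alpha,t^{-\alpha}\}$. So there is $a=a(K,\alpha)\in(0,1/2]$ such that, on this set, $m_t>4K\nu$ outside $I=[a,1/a]$.

Let $m_*=\min_{0<t\in G_\delta}m_t$. The grid meets $[1,2]$, so $\nu/K\le m_*\le3K\nu$. Define
$$x_*^2=m_*^2+\tfrac{20}\alpha\ln\nu,\qquad J=\{t\in G_\delta\setminus\{0\}:m_t\le x_*\}\subset I .$$
Let $S_J$ denote the integral $S$ restricted to $J$.

For $t<s$ we call $s-t$ the *lag* of the pair $(t,s)$ and put
$$Y(t,s)=\frac{X(s)-X(t)}{\sigma(s-t)}.$$
The pair *exceeds* if $Y(t,s)>m_{s-t}$. Thus $Q_{\delta,X}(t)>u$ means that $(t,s)$ exceeds for some grid point $s>t$.

**Lemma 5.3.** *Let $F\subset G_\delta$ have diameter at most $b$. Then $S(F)-S_J(F)\le\varepsilon\Psi(m_*)$. The probability that some pair in $F\times G_\delta$ with lag outside $J$ exceeds is also at most $\varepsilon\Psi(m_*)$.*

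**Lemma 5.4.** *On $[a/4,4/a]$ the function $\sigma$ is $C$-Lipschitz and lies between $1/C$ and $C$. If $\delta<b$, $r\in J$ and $|h|\le2b$, then $|m_{r+h}^2-m_r^2|\le C\varepsilon$.*

**Lemma 5.5.** *Let $(t,s)$ and $(t',s')$ have lags in $[a/2,2/a]$. Suppose that $t=t'$ or that **B⁺** holds. Put $h=\max(|t-t'|,|s-s'|)$ and $d=\|Y(t,s)-Y(t',s')\|$.*

*(i) If $h\le b$, then $v(s-t)\,d^2=(1+O(b^{2\alpha}))\big(v(|t-t'|)+v(|s-s'|)\big)$.*

*(ii) If $h\ge\rho$, then $\nu d\ge\nu^{\alpha^2}/C$.*

We prove parts (i) and (ii) of the theorem together, taking $\mathcal T=\{0\}$ for (i). For $i,j\in\mathbb Z$ let
$$\mathcal T_i=\mathcal T\cap[i\rho,i\rho+b),\qquad\Delta_j=G_\delta\cap[j\rho,j\rho+b).$$
The intervals $[i\rho,i\rho+b)$ with $i$ in one residue class modulo $k$ partition the line. Those with $i$ in one class modulo $k+1$ are separated by gaps of length $\rho$.

Call the box $\mathcal T_i\times\Delta_j$ *active* if one of its lags lies in $J$. For an active box, let $p_{ij}$ be the probability that one of its pairs exceeds. For other boxes set $p_{ij}=0$. Every lag $r$ of an active box lies in $[a/2,2/a]$, so $\theta_r\asymp m_r\asymp\nu$.

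**Step 1: the Pickands constants.** Let $\theta\asymp\nu$, and let $\Delta=\Delta_j$ belong to an active box. We claim that
$$\mathcal H_\theta(\Delta)\approx\lambda_\delta(\Delta)\,\mathcal H_\theta^\delta,\qquad \mathcal H_\theta(\mathcal T)\approx\frac1k\sum_i\mathcal H_\theta(\mathcal T_i).\tag{5.6}$$

Translates of $\Delta$ by multiples of $\lambda_\delta(\Delta)$ tile the grid. Hence $\lambda_\delta(\Delta)\mathcal H^\delta_\theta\le\mathcal H_\theta(\Delta)$.

For the converse, put $L=\lambda_\delta(\Delta)$ if $\delta\ge\rho$. If $\delta<\rho$, put $L=\lambda_\delta(\Delta)+\rho'$ with $\rho'\in[\rho,2\rho]_\delta$. In both cases $L\approx\lambda_\delta(\Delta)$, and the sets $\Delta$ and $\Delta+lL$ are at distance at least $l\rho$. Apply (5.1) to many consecutive translates, and use Lemma 5.1(ii) and (5.4). In the limit we get
$$L\,\mathcal H^\delta_\theta\ge\mathcal H_\theta(\Delta)-\mathcal H_\theta(\Delta)^2\sum_{l\ge1}\exp\big(-\nu^{2\alpha^2}l^{2\alpha}/C\big).$$
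Since $1\le\mathcal H_\theta(\Delta)\le\nu^C$ by (5.5), the first claim follows.

Next, averaging over the classes modulo $k$ gives
$$\mathcal H_\theta(\mathcal T)\le\frac1k\sum_i\mathcal H_\theta(\mathcal T_i)\qquad\text{for every }\theta>0.\tag{5.7}$$
At most $\nu^C\exp(\nu^{\alpha^2})$ of the sets $\mathcal T_i$ are nonempty. Apply (5.1) and Lemma 5.1(ii) within each class modulo $k+1$, and average. For $\theta\asymp\nu$ this gives
$$\mathcal H_\theta(\mathcal T)\ge\frac1{k+1}\sum_i\mathcal H_\theta(\mathcal T_i)-\nu^C\exp\big(2\nu^{\alpha^2}-\nu^{2\alpha^2}/C\big).$$
As $\mathcal H_\theta(\mathcal T)\ge1$, the second claim follows.

**Step 2: one box.** Fix an active box and any one of its lags $r$. Let $x$ be the infimum or the supremum of $m_{s-t}$ over the box. If $\delta\ge b$, the box is a single point. Otherwise Lemma 5.4 applies. In both cases $x^2=m_r^2+O(\varepsilon)$, so $\Psi(x)\approx\Psi(m_r)$.

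Let $W$ be the function of Theorem 2.1 for the field $Y$ on this box. Compare $xY$ with $\theta_r(X_1(t)+X_2(s))$, where $X_1,X_2$ are independent copies of $X$. By Lemmas 5.4 and 5.5(i), the $L^2$ norms of their increments agree up to a factor $1+\eta$, where $\eta=Cb^{2\alpha}$. Lemma 5.1(i) gives
$$W\big(x/(1+\eta)\big)\le\Pi\le W\big(x(1+\eta)\big),\qquad\Pi:=\mathcal H_{\theta_r}(\mathcal T_i)\,\mathcal H_{\theta_r}(\Delta_j).$$
By (5.2) it follows that $\Pi^{1/(1+\eta)}\le W(x)\le\Pi^{1+\eta}$. Since $1\le\Pi\le\nu^C$, we obtain $W(x)\approx\Pi$ and $\ln W(x)=O(\ln\nu)$.

Apply Theorem 2.1 at the two values of $x$, and then (5.6):
$$p_{ij}\approx\mathcal H_{\theta_r}(\mathcal T_i)\,\mathcal H_{\theta_r}(\Delta_j)\,\Psi(m_r)\approx\lambda_\delta(\Delta_j)\,\mathcal H_{\theta_r}(\mathcal T_i)\,\mathcal H^\delta_{\theta_r}\,\Psi(m_r).\tag{5.8}$$
For each nonempty $\mathcal T_i$ fix a point $z_i\in\mathcal T_i$. Averaging (5.8) over $r\in\Delta_j-z_i$ yields
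$$p_{ij}\approx\int_{\Delta_j-z_i}\mathcal H_{\theta_r}(\mathcal T_i)\,\mathcal H^\delta_{\theta_r}\,\Psi(m_r)\,\lambda_\delta(dr).\tag{5.9}$$

**Step 3: the single sum.** Let $\mathcal T_i\ne\emptyset$. Some active box $\mathcal T_i\times\Delta_j$ contains a lag $r$ with $m_r=m_*$, and for that box $p_{ij}\ge\Psi(m_*)$. By (5.9), $S(\mathcal T_i)\ge\Psi(m_*)/2$. Lemma 5.3 now gives $S(\mathcal T_i)\approx S_J(\mathcal T_i)$.

Each $r\in G_\delta$ lies in $\Delta_j-z_i$ for exactly $k$ values of $j$. If $r\in J$, all the corresponding boxes are active. So (5.9) implies
$$\frac1k\sum_jp_{ij}\approx S(\mathcal T_i).$$
By (5.7) and (5.6),
$$S(\mathcal T)\le\frac1k\sum_iS(\mathcal T_i)\approx\frac1k\sum_iS_J(\mathcal T_i)\approx S_J(\mathcal T)\le S(\mathcal T).$$
Consequently
$$\frac1{k^2}\sum_{i,j}p_{ij}\approx S(\mathcal T)\approx S_J(\mathcal T).\tag{5.10}$$

**Step 4: the double sum.** Let $\psi=\mathbb P(\sup_{t\in\mathcal T}Q_{\delta,X}(t)>u)$. Average the union bound over the classes modulo $k$ and use Lemma 5.3 and Step 3:
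$$\psi\le\frac1k\sum_{i:\,\mathcal T_i\ne\emptyset}\Big(\frac1k\sum_jp_{ij}+\varepsilon\Psi(m_*)\Big)\approx S(\mathcal T).$$

For the lower bound, take two distinct active boxes $A,A'$ whose index pairs are congruent modulo $k+1$, and let $V=m_*Y$. An exceedance in $A$ forces $M_A>e^{m_*^2/2}$. Also $\mathcal W(V;A)\le\nu^C$, by Step 2 and Lemma 5.1(i). Markov's inequality and Lemmas 5.1(ii) and 5.5(ii) show that both boxes contain an exceedance with probability at most
$$\nu^C\exp\big(-m_*^2/2-\nu^{2\alpha^2}/C\big).$$
There are at most $\nu^C\exp(\nu^{\alpha^2})$ active boxes. So these probabilities sum to at most $\varepsilon\Psi(m_*)$.

Apply Bonferroni's inequality in each of the $(k+1)^2$ classes and average:
$$\psi\ge\frac1{(k+1)^2}\sum_{i,j}p_{ij}-\varepsilon\Psi(m_*)\approx S(\mathcal T).$$
This proves (i) and (ii). The last sentence of the theorem follows from (5.10), because $J\subset I$.

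**Step 5: proof of (iii).** We bound the terms of $\Sigma_b$. If the block $\Delta$ meets $I$, take $\theta=\theta_r$ for some $r\in\Delta$. For $t\in\Delta$, Lemma 5.4 gives
$$\tfrac12\theta^2v(t)-\theta\nu(1+t)=-\tfrac12m_t^2+\tfrac12v(t)(\theta-\theta_t)^2=-\tfrac12m_t^2+O(\nu^2b^2),$$
and $\nu^2b^2\le\varepsilon$. There are three kinds of blocks.

*Blocks meeting $J$.* The box $\{0\}\times\Delta$ is active and $m_r\approx m_*$. By (5.8) and (5.9), these blocks contribute at most $(1+C\varepsilon)\sqrt{2\pi}\,m_*S(\{0\})$.

*Other blocks meeting $I$.* By (5.5) they contribute at most $Cb^{-1}\nu^{1/\alpha}e^{-x_*^2/2}\le\varepsilon\Psi(m_*)$.

*Blocks not meeting $I$.* A block equal to $\{0\}$ contributes $0$. For any other, let $r=\inf\Delta$, $\bar\sigma=\sup_\Delta\sigma$ and $x=\nu(1+r)/\bar\sigma$. Take $\theta=x/\bar\sigma\le x^2$. The term is then at most $Cx^{2/\alpha}e^{-x^2/2}$, where
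$$x\ge(1-b)\inf_\Delta m_t\ge\max\{\tfrac72K\nu,\ \nu(1+r)^\alpha/(2K)\}.$$
As $m_*\le3K\nu$, these terms sum to at most $\varepsilon\Psi(m_*)$.

Altogether $\Sigma_b\le(1+C\varepsilon)\sqrt{2\pi}\,m_*S(\{0\})$. By (5.5) and (5.10), this is at most $\nu^Ce^{-m_*^2/2}<1$. Therefore
$$\Psi\Big(\sqrt{2\ln(1/\Sigma_b)}\Big)\le\frac{\Sigma_b}{\sqrt{2\pi}\sqrt{m_*^2-C\ln\nu}}\le(1+C\varepsilon)\,S(\{0\}).$$
Part (i) completes the proof. ∎

### 5.4. Proofs of the corollaries

**Proof of Corollary 3.3.** Here constants may depend on $X$ and $c$. Condition **A** gives $u^\alpha/C\le\nu\le Cu^{1-\alpha}$. Hence $\tau\nu^{-1-\alpha}\ge u^{\alpha^2}/C$, and (3.2) holds for large $u$. This proves the formula in (i).

If $\sigma^2$ is convex, then **B** holds and $\sigma(s)\le(s/t)^{1/2}\sigma(t)$ for $s\le t$. For $s\ge t$, condition **A** follows by iterating the bound on $\sigma(2t)/\sigma(t)$.

For (ii), Theorem 3.2 shows that the ratio of the two probabilities is $1+o(1)$ times an average of $\mathcal H_\theta([0,T]_\delta)$ over values $\theta\asymp u/\sigma^2(u/c)$. This function of $\theta$ is nondecreasing, exceeds $1$ for every $\theta>0$, and tends to $1$ as $\theta\to0$. So the ratio tends to $1$ exactly when $u/\sigma^2(u/c)\to0$. ∎

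**Proof of Corollary 4.1.** Substitute $t=\frac{uH}{c(1-H)}e^z$. Then $m_t=mg(z)$, and $Y(z)=B_H(t)/t^H$ is stationary. We claim that for $z\ge0$,
$$\|Y(z)-Y(0)\|^2=(2\sinh\tfrac z2)^{2H}-(2\sinh\tfrac{Hz}2)^2\le z^{2H}.$$
For $z\ge2$ this holds because $Y$ is positively correlated. For $z\le2$ the first term is at most $z^{2H}e^{Hz^2/12}\le z^{2H}+0.4Hz^2$, and the second is at least $H^2z^2$.

By Lemma 5.1(i) and Proposition 2.2, $\mathcal W(mY;A)\le2+|A|\,\mathcal H^0_m$ for every interval $A$. The superlevel sets of $w(z)=e^{-m^2(g(z)-1)}\le1$ are intervals. For $Z=\sup_zm(Y(z)-mg(z))$ we therefore have
$$\mathbb Ee^Z\le e^{-m^2/2}\int_0^1\mathcal W(mY;\{w>y\})\,dy\le We^{-m^2/2}.$$
Apply Lemma 5.2. ∎

### 5.5. Proofs of the lemmas

**Proof of Lemma 5.1.** (i) This is known [7, 19]; we include the short argument. We may assume that $A$ is finite. For $\beta\ge1$ let $F(y)=(\sum_pe^{\beta y_p})^{1/\beta}$. Then $\sum_q\partial_{pq}F=\partial_pF$, and $\partial_{pq}F\le0$ for $p\ne q$.

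Interpolate linearly from the covariance matrix of $V$ to that of $V'$, keeping each mean equal to minus half the variance. Let $\Gamma$ be the covariance matrix of $V'$ minus that of $V$. Along this path the derivative of $\mathbb EF$ is
$$\frac12\sum_{p,q}\Gamma_{pq}\mathbb E\partial_{pq}F-\frac12\sum_p\Gamma_{pp}\mathbb E\partial_pF=-\frac14\sum_{p\ne q}(\Gamma_{pp}+\Gamma_{qq}-2\Gamma_{pq})\,\mathbb E\partial_{pq}F\ge0 .$$
Let $\beta\to\infty$.

(ii) Put $U_{pq}=(V_p+V_q)/2$ on $A\times A'$. By the parallelogram law,
$$\min(M_A,M_{A'})\le\sqrt{M_AM_{A'}}\le e^{-d^2/8}\sup_{p,q}e^{U_{pq}-\operatorname{Var}U_{pq}/2}.$$
The increments of $U$ are dominated by those of $V_p+\tilde V_q$, where $\tilde V$ is an independent copy of $V$. Apply (i).

(iii) Cover $A$ by at most $(1+R^{1/\alpha})^n$ cubes of side $R^{-1/\alpha}$. On each cube, use (i) to compare $V$ with a rescaled Lévy fractional Brownian field of index $\alpha$ on the unit cube. ∎

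**Proof of Lemma 5.2.** We may assume that the family is finite and not deterministic. The sets $\{Z\le r\}$ are sublevel sets of a convex function of a Gaussian vector. Ehrhard's inequality [14] states that $\Phi^{-1}$ of a Gaussian measure is concave under Minkowski combinations of convex sets. Hence $q(r)=\Phi^{-1}(\mathbb P(Z\le r))$ is concave. It is finite on $[0,\infty)$, because $\Sigma<1$, and it tends to infinity.

Fix $r_0>0$. There is $\kappa>0$ such that $q(r)\le q(r_0)+\kappa(r-r_0)$ for all $r$. So $Z$ stochastically dominates $r_0+(N-q(r_0))/\kappa$, with $N$ standard normal. It follows that
$$\Sigma\ge\exp\Big(\frac1{2\kappa^2}-\frac{q(r_0)}\kappa\Big).$$
Thus $q(r_0)\ge\frac1{2\kappa}+\kappa\ln(1/\Sigma)\ge\sqrt{2\ln(1/\Sigma)}$. Let $r_0\downarrow0$. ∎

**Proof of Lemma 5.3.** If $x\ge\max\{x_*,\nu(1+t)^\alpha/(2K)\}$, then $(1+t)^2\le x^{2/\alpha}$. Therefore
$$x^{4/\alpha}e^{-x^2/2}\le(1+t)^{-2}x_*^{6/\alpha}e^{-x_*^2/2}\le C(1+t)^{-2}\nu^{-7}\Psi(m_*).\tag{5.11}$$
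Since $\theta_t\le m_t^2$, (5.5) bounds the integrand of $S(F)$ by $Cm_t^{4/\alpha}e^{-m_t^2/2}$. The first claim follows from (5.11).

For the second claim, translate so that $F\subset[0,b]$. For $j=0,1,\dots$ let $A_j$ be the set of pairs in question with $s\in[j,j+1)$. On $A_j$ we have
$$m_{s-t}\ge x_j:=\max\{x_*,\nu(1+j)^\alpha/(2K)\}.$$
The field
$$V(t,s)=\frac{x_j^2\,(X(s)-X(t))}{\nu(1+s-t)}$$
has variance at most $x_j^2$ on $A_j$, and an exceedance means $V>x_j^2$. By (5.3), Lemma 5.1(iii) applies with $R=Cx_j^2$. Markov's inequality bounds the probability of an exceedance in $A_j$ by $Cx_j^{4/\alpha}e^{-x_j^2/2}$. Sum over $j$ using (5.11). ∎

**Proof of Lemma 5.4.** By (5.3), $v$ is bounded above and below on $[a/8,8/a]$. By **B**, the function $v(t)+Ct^2$ is convex there. A bounded convex function is Lipschitz on a smaller interval, which proves the first statement.

Let $\underline m$ be the minimum of $m_t$ over $[a/4,4/a]$. It is attained in $I$. Put $\chi(t)=\nu^{-2}(m_t^2-\underline m^2)\ge0$. Since
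$$(1/v)''=2v'^2/v^3-v''/v^2\le C,$$
the function $\chi(t)-Ct^2$ is concave on $[a/4,4/a]$. Hence
$$0\le\chi(r+h)\le2\chi(r)+2Ch^2\qquad\text{for }r\in I,\ |h|\le a/2.\tag{5.12}$$

Suppose $\delta<b$. Applying (5.12) at the minimizer gives $m_*^2\le\underline m^2+C$. With $\ell=\nu^{-1}\sqrt{\ln\nu}$, it follows that $\chi(r)\le C\ell^2$ for $r\in J$.

By (5.12) again, the concave function $h\mapsto\chi(r+h)-Ch^2$ is $O(\ell^2)$ on $[-\ell,\ell]$. So it is $O(\ell)$-Lipschitz on $[-\ell/2,\ell/2]$, which contains $[-2b,2b]$. Therefore $|m_{r+h}^2-m_r^2|\le C\nu^2\ell b\le C\varepsilon$. ∎

**Proof of Lemma 5.5.** First note that
$$y^2\le C\max(y,\rho)^{2\alpha}\,v(y),\qquad0<y\le1.\tag{5.13}$$
For $y\ge\rho$ this follows from (5.3). For $y<\rho$, choose an integer $l$ with $ly\in[\rho,2\rho]$ and use $\sigma(ly)\le l\sigma(y)$.

*Nearby pairs.* Let $h_1=|t-t'|$ and $h_2=|s-s'|$, and suppose $h\le a/8$. We have the identity
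$$\sigma(s-t)\,\sigma(s'-t')\,d^2=v(h_1)+v(h_2)-2\gamma-\big(\sigma(s-t)-\sigma(s'-t')\big)^2,$$
where $\gamma=\operatorname{Cov}(X(s)-X(s'),X(t)-X(t'))$. If $t=t'$, then $\gamma=0$. Under **B⁺**, $|\gamma|\le Ch_1h_2$. The last term is $O(h^2)$ by Lemma 5.4. Using (5.13), we obtain
$$v(s-t)\,d^2=\big(1+O(\max(h,\rho)^{2\alpha})\big)\big(v(h_1)+v(h_2)\big).$$
This proves (i). Together with (5.4), it proves (ii) for $h\le h_0$, where $h_0\le a/8$ is a small constant.

*Distant pairs under **B⁺**.* Let $h>h_0$. Put $p=\max(s,s')$ if $h_2>h_0$, and $p=\min(t,t')$ otherwise. The other three endpoints are at distance at least $h_0$ from $p$. Let
$$D=2X(p)-X(p-\rho)-X(p+\rho).$$
Write $Y(t,s)-Y(t',s')=\sum_ic_iX(p_i)$, summing over the four endpoints. Then $\sum_ic_i=0$ and $|c_i|\asymp1$. With $v$ extended evenly, the covariance of this sum with $D$ is
$$\frac12\sum_ic_i\big(v(p-p_i+\rho)+v(p-p_i-\rho)-2v(p-p_i)\big).$$
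The term with $p_i=p$ equals $c_iv(\rho)$. The others are $O(\rho^2)$, because $|v''|\le C$ on $[h_0/2,\infty)$. By (5.13), the covariance has modulus at least $v(\rho)/C$. Since $\|D\|\le2\sigma(\rho)$, we get $d\ge\sigma(\rho)/C$, and (5.4) gives (ii).

*Distant pairs with $t=t'$.* We may take $t=0$. Since $v(y)=o(y^2)$, there is a spectral measure $\mu$ on $(0,\infty)$ with $v(y)=\int|e^{iy\omega}-1|^2\mu(d\omega)$. We first find a fixed frequency band that carries mass.

Let $\omega_2=a/2$. Averaging $v$ over $[4/\omega_2,8/\omega_2]$ gives $\mu((\omega_2,\infty))\le C_1$, with $C_1=C_1(K,\alpha)$. By (5.3) there is a constant $R$ with $v(R)\ge4C_1+2$. For a small constant $\omega_1$,
$$\int_{(0,\omega_1)}|e^{iR\omega}-1|^2\mu(d\omega)\le2R^2\omega_1^2\,v(1/\omega_1)\le2K^2R^2\omega_1^{2\alpha}\le1 .$$
Hence $\mu([\omega_1,\omega_2])\ge1/4$.

For $\omega$ in this band, the points $1$, $e^{is\omega}$ and $e^{is'\omega}$ lie on the unit circle at mutual distances at least $1/C$. So $e^{is\omega}$ is at distance at least $1/C$ from the line through the other two. For every real $\beta$ it follows that
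$$\|X(s)-\beta X(s')\|^2=\int\big|e^{is\omega}-1-\beta(e^{is'\omega}-1)\big|^2\mu(d\omega)\ge1/C .$$
Thus $d\ge1/C$, which implies (ii). ∎
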